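# The Limits of Childcare Waitlist Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Childcare centers lose enrollment when they offer slots to *phantom* families, who remain listed but no longer want care. Zhong, Li, and Veeraraghavan (2026) propose verifying the whole waitlist at a fixed frequency. With $K$ slots and a small cost $c$ per contact, their optimized policy costs order $K\sqrt c$ more than the unavoidable cost of resolving offers. We ask how much any other policy could save. The center may choose adaptively whom to ask, whom to offer a slot, and when. We assume one outstanding offer per slot, exponential reply times, and that a phantom family withdraws independently with probability $\phi$ at each reply.

For every $\phi<1$ and every classroom size, no policy improves the exponent of $c$. We also find the optimal cost, with its exact leading constant, when $c\to0$, $K$ grows at least like a power of $1/c$, and active demand exceeds turnover by a fixed factor. The available improvement is unbounded but smaller than every power of $1/c$. In the same regime, full accuracy lowers the optimal cost to order $Kc+\sqrt{Kc}$. Thus frequent verification cannot substitute for accurate verification.

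## 1. Introduction

A childcare center with a long waitlist may still have empty slots. Many listed families have found care elsewhere, and each offer to one of them holds a slot open until it is declined. Zhong, Li, and Veeraraghavan (2026), henceforth ZLV, model this mechanism and propose *waitlist verification* as a remedy. The center contacts every listed family at frequency $\nu$, and a contacted phantom family withdraws with probability $\phi$. In their analysis, the acceptance probability tends to one as $\nu$ grows, and accuracy and frequency affect the waitlist only through the product $\phi\nu$.

Their policy leaves much information unused. It contacts families that are far from receiving an offer, and it makes offers in random order, regardless of who has just confirmed. One might expect a center that directs its questions and uses the answers to do far better.

This paper determines how much better. We keep the enrollment primitives and the three cost components of ZLV and optimize over all adaptive verification and offer policies. This requires one addition: a family takes a random time to answer a question, as it does to answer an offer. Without such a delay, the center could verify a family instantly whenever a slot opened. Our bounds concern the stochastic system itself and make no assumption about the distribution of waiting times.

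### 1.1 Our Main Findings

We measure a policy by its *excess cost* over that of a center that always has an active family to offer to.

First, imperfect accuracy imposes a square-root law. For every $\phi<1$ and $\varepsilon>0$, every policy has excess cost at least a constant times $Kc^{1/2+\varepsilon}$, for all $c\le1$, all $K$, and all demand rates (Proposition 1). The exponent obtained by ZLV is therefore optimal.

Second, we identify the remaining gain exactly. Suppose that $\phi<1$, that active demand exceeds turnover by a fixed factor, and that $c\to0$ with $K$ at least a fixed positive power of $1/c$. Then the minimum excess cost is asymptotic to an explicit constant times

$$
K\sqrt{c\,m\,(1-\phi)^m},\qquad m=\min\left\{\sqrt{\frac{\log(1/c)}{L}},\ \sqrt{\frac{2\log K}{L}}-\frac12\right\},\qquad L=\log\frac1{1-\phi}
$$

(Theorems 1 and 2). The same theorems give the best performance of any offer rule when the whole list is verified at a high frequency $\nu$.

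Third, full accuracy is different in kind. In the same regime, $\phi=1$ gives a minimum excess cost of order $Kc+\sqrt{Kc}$ (Proposition 2). The contrast does not depend on frequent questioning. Suppose that questions are free, but each family may have only one unanswered question at a time. Then the excess cost grows linearly in $K$ for every $\phi<1$. At $\phi=1$ it stays bounded, provided that demand is sufficient (Proposition 3).

### 1.2 Related Literature

**Phantom Listings and Verification.** The closest work is Section 4 of ZLV, which optimizes one frequency under random-order offers, using steady-state flow balances. Hidden departures also occur in ticket queues (Jennings and Pender 2016). Bansal et al. (2026) show that selective verification saves checks in centralized admissions, where the claims being checked do not change over time. We know of no earlier lower bound over adaptive verification and offer policies for a waitlist with phantom listings.

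**Inspection and Freshness.** Balancing the cost of inspection against that of undetected failure goes back to Barlow, Hunter, and Proschan (1963). Parmigiani (1996) and De Angelis, Garg, and Zhou (2022) allow fallible tests of a single system. Cohen et al. (2013) schedule probes to detect failures among many elements. A center has a different need, since it must only find one reliable family per opening. This resembles quickest search (Lai et al. 2011), except that families change status and the center cannot dictate when it hears from them. Sang, Li, and Ji (2017) use replicated requests with exponential response times to obtain fresh information, a device that our policy also uses.

**Small Deviations.** Our recursion for the odds that a family is phantom is the change-point recursion of Shiryaev (1963). It leads to a geometrically weighted sum of exponential variables, studied by Dumas, Guillemin, and Robert (2002) and Bertoin, Biane, and Yor (2004). The log-normal type of its lower tail is known; see also Aurzada (2007). We prove the elementary estimate that we need. Our contribution is to show that this tail constrains every adaptive policy, and to construct a policy that meets the constraint.

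## 2. A Model of Enrollment and Verification

### 2.1 Slots, Families, and Messages

**Family Requests.** Requests arrive as a Poisson process with rate $\lambda$. A new family is active with probability $p_0\in(0,1)$ and phantom otherwise. An active listed family becomes phantom at rate $\theta>0$. Families are independent, and the center does not observe their status.

**Slots and Offers.** Each of the $K$ slots is *occupied*, *under offer*, or *unassigned*. The center may offer an unassigned slot to one listed family, which then leaves the list. The offer resolves after an exponential time with rate $\gamma$. It is accepted exactly when the family was active at the time it was made. An enrolled child stays for an exponential time with rate $\delta$.

An *opening* occurs when a slot becomes unassigned, through a departure or a declined offer. At time zero, the list is empty and all slots open.

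**Messages.** The center may send any listed family any number of messages, at cost $c$ each. Each message is answered after an independent exponential time with rate $\eta$, provided that the family is still listed. Until then, the message is *pending*. A family that is active when it replies confirms its listing. A phantom family withdraws with probability $\phi\in(0,1]$ and otherwise confirms, independently at each reply. Write $q:=1-\phi$.

**Policies and Costs.** A policy chooses messages and offers using the observed history and private randomization. It may leave slots unassigned while waiting for replies. As in ZLV, an offer to a phantom family costs $s>0$, and an unoccupied slot costs $r>0$ per unit time. The total cost $\mathrm{TC}$ is the upper limit, as $T\to\infty$, of the expected cost per unit time on $[0,T]$.

A policy has *frequency at most* $\nu=n\eta$, for an integer $n\ge1$, if no family ever has more than $n$ pending messages. *Blanket verification* keeps exactly $n$ messages pending with every listed family. Each family then replies at the points of a Poisson process with rate $\nu$. Phantom listings are removed at rate $\phi\nu$, as in the balance equations of ZLV.

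**Table 1.** Derived notation.

| Notation | Interpretation |
|---|---|
| $\beta=\gamma/(\gamma+\delta)$ | Utilization when all offers are immediate and accepted |
| $\bar a=\beta\delta K$ | Enrollment rate at that utilization |
| $v=s+r/(\gamma+\delta)$ | Full cost of one wasted offer |
| $x_0=(1-p_0)/p_0$ | Odds that a new family is phantom |
| $\kappa=\max\{\gamma,\delta\}$ | Bound on the rate of openings per slot |

### 2.2 Excess Cost and Phantom Odds

Even if every offer is immediate and accepted, a fraction $1-\beta$ of the slots is empty. We therefore define the *excess cost*

$$X:=\mathrm{TC}-r(1-\beta)K.$$

Let $X^*(K,c)$ be its infimum over all policies. Let $X^*_\nu(K)$ be its infimum over policies of frequency at most $\nu$ when messages are free.

On $[0,T]$, let $a_T$, $w_T$, and $C_T$ be the expected numbers per unit time of offers to active families, offers to phantom families, and messages. Let $I_T$ be the expected time-average number of unassigned slots.

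**Lemma 1 (Cost Decomposition).** *Under every policy,*

$$
X=\limsup_{T\to\infty}\Big(\underbrace{v\,w_T}_{\text{wasted offers}}+\underbrace{r\beta I_T}_{\text{delayed offers}}+\underbrace{c\,C_T}_{\text{verification}}\Big),
\tag{1}
$$

$$
a_T+w_T=\bar a-\beta\delta I_T+\beta w_T+O(1/T).
\tag{2}
$$

Let $x(t)$ be the odds, given the observed history, that a listed family is phantom at time $t$. An offer to this family is wasted with probability $x(t)/(1+x(t))$.

**Lemma 2 (Phantom Odds).** *Given the observed history, the statuses of different families are independent. The odds start at $x_0$, satisfy $x'=\theta(1+x)$ between replies, and are multiplied by $q$ at each confirmation. The odds that an offer will be declined do not change while it is outstanding. Moreover:*

*(i) A family that has been listed for time $t$ and has confirmed $j$ times has $x\ge x_0q^j$ and $1+x\le e^{\theta t}/p_0$.*

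*(ii) Let $t_k<\dots<t_0\le t$. Suppose that a family is listed throughout $[t_k,t]$ and that its replies in $(t_k,t]$ occur exactly at $t_{k-1},\dots,t_0$. With $G:=\sum_{j=1}^kq^j(t_{j-1}-t_j)$,*

$$
x(t)\ge\theta\,(t-t_0+G),\qquad x(t_0)\le e^{\theta(t_0-t_k)}\big(q^kx(t_k)+\theta G\big).
\tag{3}
$$

When $\phi=1$, one confirmation removes all doubt. When $\phi<1$, every earlier gap between replies leaves a residue, because the family may have become phantom during that gap and concealed it since.

**Large Classrooms.** Lemmas 1–3 and Proposition 1 hold for every $\lambda$. Elsewhere, we assume

$$
\lambda=\bar\lambda K,\qquad \bar\lambda p_0>\delta,
\tag{4}
$$

so that active requests outpace the turnover of a full classroom. Only $K$, $c$, and $\nu$ vary. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. The letter $b$ denotes a positive constant that may change from line to line.

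**The Benchmark.** Let $Q_a$ and $Q_p$ be the numbers of active and phantom listings. In our notation, the balance equations of ZLV, which assume $\lambda<K\gamma$, are

$$
\lambda p_0=a+\theta Q_a,\qquad \lambda=a+w+\phi\nu Q_p,\qquad \frac wa=\frac{Q_p}{Q_a},\qquad a+w=\bar a+\beta w.
$$

Their verification cost $c\nu(Q_a+Q_p)$ thus equals $c(\lambda-\bar a-\beta w)(\bar a+\beta w)/(\phi w)$. Their excess cost with free messages as $\nu\to\infty$, and their optimized excess cost as $c\to0$, are

$$
X^{\mathrm{ZLV}}_\nu\sim\frac{\bar a v\theta}{\phi\nu}\cdot\frac{\lambda-\bar a}{\lambda p_0-\bar a}\asymp\frac K\nu,
\qquad
X^{\mathrm{ZLV}}\sim2\sqrt{\frac{cv\bar a(\lambda-\bar a)}{\phi}}\asymp K\sqrt c.
\tag{5}
$$

We also charge for messages that are pending when a family leaves the list. For blanket verification, this adds at most $c\lambda\nu/\eta$, which changes the constant in $X^{\mathrm{ZLV}}$ but not its order.

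**An Illustrative Example.** ZLV calibrate an infant classroom, in months, with $K=10$, $\delta=1/12$, $\gamma=4$, $\lambda=4.85$, $p_0=0.38$, and $\theta=0.075$. Their costs, in dollars, are $s=50$, $r=1200$, and $c=3$. Condition (4) holds. With $\phi=1$, their optimal policy costs about 370 dollars per month. Of this amount, 245 dollars is unavoidable, and the remaining third is excess cost.

## 3. The Limits of Imperfect Verification

### 3.1 Safe Offers Are Scarce

By (3), an offer is safe only if several of the recipient's latest replies came close together. We bound how often this can happen, and how often it can happen near an opening. For $q>0$ and $k\ge1$, let

$$
\pi_k(y):=\frac{y^k}{k!\,q^{k(k+1)/2}},
$$

which is the volume of the simplex $\{z\in\mathbb R_+^k:\sum_jq^jz_j\le y\}$. For every $q$, set $\pi_0:=1$ and $q^0:=1$.

**Lemma 3 (Scarcity of Safe Offers).** *Fix $u,d>0$, $\sigma\in[d,\infty]$, and an integer $k\ge0$, with $k=0$ if $\phi=1$. Call an offer* exceptional *if*

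*(a) its recipient has never had more than $u/\eta$ pending messages (this condition is omitted when $k=0$);*

*(b) its recipient's odds are less than $\min\{\theta d,\ x_0q^k\}$; and*

*(c) it is made within time $\sigma$ of its slot's latest opening.*

*Under every policy, the expected number of exceptional offers in $[0,T]$ is at most*

$$
T\,C_T\,\pi_k(ud)\,\min\{1,\ \sigma(\eta+3\kappa K)\}.
$$

An offer that is not exceptional is costly in one of three ways: its recipient was sent many messages, its recipient is fairly likely to be phantom, or its slot was kept waiting. These are the three terms of (1).

**Proposition 1 (Square-Root Barrier).** *Suppose $\phi<1$. For all $K$, $\lambda$, $c>0$, and integers $k\ge0$,*

$$
X^*(K,c)\ge\frac{\bar a}{4}\min\left\{\frac v2,\ \frac r\delta,\ \frac{vx_0q^k}{2},\ \left[k!\Big(\frac{v\theta}{2\eta}\Big)^kq^{k(k+1)/2}\,c^{k+1}\right]^{1/(2k+1)}\right\}.
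$$

For small $c$, successive values of $k$ give lower bounds of order $Kc$, $Kc^{2/3}$, $Kc^{3/5}$, and so on. The exponents tend to the value $1/2$ in (5). The bound does not involve $\lambda$, so a larger pool of applicants does not remove the barrier.

### 3.2 The Sharp Lower Bound

For $\phi<1$, let $L:=\log(1/q)$ and define

$$
\Gamma(m):=\frac{m\,q^m}{e},\qquad
m_K:=\sqrt{\frac{2\log K}{L}}-\frac12,\qquad
m_\nu:=\sqrt{\frac{2\log\nu}{L}}+\frac12,\qquad
m_c:=\sqrt{\frac{\log(1/c)}{L}}.
$$

**Theorem 1 (Limits of Verification).** *Suppose $\phi<1$ and (4) holds.*

*(i) As $K\to\infty$ and $\nu\to\infty$, with $m=\min\{m_K,m_\nu\}$,*

$$
X^*_\nu(K)\ge(1-o(1))\,\frac{\bar a\,v\,\theta}{\nu}\,\Gamma(m).
$$

*(ii) As $K\to\infty$ and $c\to0$, with $m=\min\{m_K,m_c\}$,*

$$
X^*(K,c)\ge(1-o(1))\;2\bar a\sqrt{\frac{c\,v\,\theta}{\eta}\,\Gamma(m)}.
$$

Informally, $m$ is the length of the longest run of closely spaced confirmations that the center can afford to demand. Two constraints limit it. There must be one such run per enrollment, which gives $m_\nu$ or $m_c$. A run must also end close to each opening, which gives $m_K$.

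## 4. Remedial Policy: Offers After a Run of Confirmations

### 4.1 The Trial Policy

The center holds each open slot until some family completes a suitable run. The policy has parameters $h\in(0,1)$, $y>0$, and integers $n\ge1$, $0\le n_0\le n$, and $M\ge1$. Set

$$
N:=\lceil h^2K\rceil,\qquad \Delta:=\frac{2M}{\eta n},\qquad p_1:=p_0e^{-4\theta h},
$$

and require $\Delta\le h/2$. *Period* $j$ is the interval $[jh,(j+1)h)$. For $j\ge2$, *batch* $j$ consists of the families that arrive in period $j-2$.

**Screening.** At time $(j-1)h$, send $n_0$ messages to each member of batch $j$.

**Trials.** From time $2h$ onward, trial starts are generated by an independent Poisson process with rate $N/(2\Delta)$. At a start in period $j$, choose a listed member of batch $j$ that is not in a trial, preferring one that has been tried before. Skip the trial if there is no such member or if $N$ trials are running.

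During a trial, keep exactly $n$ messages pending with the family. The trial ends at a withdrawal, at the $M$th reply, or after time $\Delta$, whichever comes first.

**Offers.** A trial that starts at $t_M$ *succeeds* if it ends with $M$ confirmations, at times $t_{M-1}<\dots<t_0$, and

$$\sum_{j=1}^Mq^j(t_{j-1}-t_j)\le\frac{y}{\eta n}.$$

Let $p'$ be the probability, given the history at $t_M$, that replies at these times would all be confirmations. The family has been listed for at most $4h$ at time $t_0$, so Lemma 2(i) gives $p'\ge p_1$. A successful trial produces a *signal* at $t_0$ with probability $p_1/p'$. At a signal, the center offers the family an unassigned slot, if there is one. It makes no other offers.

The randomization gives all trials the same chance of a signal. Let $E_1,E_2,\dots$ be independent exponential variables with mean one, and define

$$
\psi:=\mathbb P\Big(\sum_{j=1}^Mq^jE_j\le y,\ \sum_{j=1}^ME_j\le2M\Big),\qquad
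R:=\frac{Np_1\psi}{2\Delta},\qquad
\bar x:=e^{\theta\Delta}\Big(\frac{q^M}{p_1}+\frac{\theta y}{\eta n}\Big).
$$

Thus $R$ is the signal rate when no trial is skipped. By Lemma 2, every offer goes to a family with odds at most $\bar x$.

**Lemma 4 (Performance of the Trial Policy).** *Assume (4), and fix $h$ so small that $\zeta:=\bar\lambda p_1-\delta-2h>0$. Suppose $K\ge h^{-2}$, $\gamma\bar x\le\delta$, and $R\ge4(\kappa+\zeta)K$. Let $\varepsilon_0:=(1-\phi+\phi e^{-\eta h})^{n_0}$. Then*

$$
\limsup_Tw_T\le\bar x\,\bar a,\qquad
\limsup_TI_T\le\frac{2\kappa K}{R}+O\big(K\Delta^{-1}e^{-bK}\big),
\tag{6}
$$

$$
\limsup_TC_T\le\lambda n_0+n(1+2\eta h)\big[(1+\bar x)\bar a+2hK+\lambda(\varepsilon_0+3\theta h)\big].
\tag{7}
$$

*The constants depend only on $h$ and the fixed primitives. The bounds (6) also hold if the same trials and offers are run under blanket verification at frequency $n\eta$.*

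### 4.2 The Optimal Cost of Verification

**Theorem 2 (Optimal Verification).** *Suppose $\phi<1$ and (4) holds, and fix any $\xi>0$.*

*(i) As $\nu\to\infty$ with $K\ge\nu^\xi$,*

$$
X^*_\nu(K)\sim\frac{\bar a\,v\,\theta}{\nu}\,\Gamma\big(\min\{m_K,m_\nu\}\big).
$$

*This value is attained asymptotically under blanket verification, by changing only the offer rule.*

*(ii) As $c\to0$ with $K\ge c^{-\xi}$,*

$$
X^*(K,c)\sim2\bar a\sqrt{\frac{c\,v\,\theta}{\eta}\,\Gamma\big(\min\{m_K,m_c\}\big)}.
$$

Comparing part (ii) with (5), the largest possible improvement on the benchmark in this regime is

$$
\frac{X^{\mathrm{ZLV}}}{X^*(K,c)}=\exp\left(\Big(\frac12+o(1)\Big)\sqrt{L\,\min\{\log(1/c),\ 2\log K\}}\right).
$$

This factor tends to infinity, but more slowly than every power of $K$ or $1/c$.

**Numerical Illustration.** Take $\phi=1/2$ and $K$ large enough that $m_c\le m_K$. Raising $m_c$ from 3 to 5 requires messages to become $2^{16}$ times cheaper. The factor $\sqrt c$ then falls 256-fold, while $\sqrt{\Gamma}$ falls only 1.55-fold. These figures evaluate the limiting formula and are not estimates for a small classroom.

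## 5. The Value of Full Accuracy

Theorem 2 separates accuracy from frequency. In its regime, multiplying $\nu$ by a constant changes $X^*_\nu(K)$ by a constant factor. Any fixed increase in $\phi$ increases $L$, and so reduces $X^*_\nu(K)$ by an unbounded factor. At full accuracy, the exponents themselves change.

**Proposition 2 (Full Accuracy).** *Suppose $\phi=1$ and (4) holds. In the respective regimes of Theorem 2,*

$$
X^*_\nu(K)\asymp\frac1\nu,\qquad X^*(K,c)\asymp Kc+\sqrt{Kc}.
$$

With full accuracy, a single confirmation from any family suffices to fill a slot. The whole classroom can then draw on one pooled stream of replies, which removes the factor $K$ from $X^{\mathrm{ZLV}}_\nu$. With imperfect accuracy, the run must come from one family, and pooling helps little.

The same contrast appears when a center never repeats a question before it has been answered.

**Proposition 3 (One Question at a Time).** *Suppose (4) holds and $\nu=\eta$.*

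*(i) If $\phi<1$, there is $b>0$ such that $X^*_\eta(K)\ge bK$ for every $K$.*

*(ii) If $\phi=1$ and $\rho:=\bar\lambda p_0\eta/(\eta+\theta)>\delta$, then $X^*_\eta(K)\le r\beta\delta/(\rho-\delta)$ for every $K$.*

**Numerical Illustration (Example Revisited).** Suppose that replies take as long as offers, so that $\eta=4$. Then $\delta/(\rho-\delta)\approx0.85$. With full accuracy and free messages, the excess cost stays below the cost of one empty slot, however far demand and capacity are scaled up together. With any fixed probability of concealment, it grows in proportion to capacity.

## 6. Concluding Remarks

When families sometimes conceal their status and replies take exponential times, the square-root cost of blanket verification can be improved only by a subpolynomial factor. Theorem 2 determines that factor for large classrooms. A polynomial improvement requires fully accurate answers. This supports further study of instruments that make a confirmation credible, such as the deposits that ZLV suggest.

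The results have three limitations. The upper bounds in Theorem 2 and Proposition 2 are asymptotic, and we do not identify the optimal policy for a ten-slot classroom. The trial policy questions some families intensively and relies on independent concealment, so it serves to prove that the lower bound is exact and is not a practical recommendation. Finally, the lower bounds do not cover centers that can dictate reply times or make several offers for one slot.

## References

Aurzada, F. (2007). A short note on small deviations of sequences of i.i.d. random variables with exponentially decreasing weights. arXiv:0711.2576.

Bansal, V., S. Ertemel, R. Kumar, and A. Pham (2026). Selective verification in centralized admissions: Which priority claims must be checked? arXiv:2610.10131.

Barlow, R. E., L. C. Hunter, and F. Proschan (1963). Optimum checking procedures. *Journal of the Society for Industrial and Applied Mathematics* 11.

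Bertoin, J., P. Biane, and M. Yor (2004). Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. In *Seminar on Stochastic Analysis, Random Fields and Applications IV*. Birkhäuser.

Cohen, E., A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur (2013). Probe scheduling for efficient detection of silent failures. arXiv:1302.0792.

De Angelis, T., J. Garg, and Q. Zhou (2022). A quickest detection problem with false negatives. arXiv:2210.01844.

Dumas, V., F. Guillemin, and P. Robert (2002). A Markovian analysis of additive-increase multiplicative-decrease algorithms. *Advances in Applied Probability* 34.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Jennings, O. B., and J. Pender (2016). Comparisons of ticket and standard queues. *Queueing Systems* 84.

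Lai, L., H. V. Poor, Y. Xin, and G. Georgiadis (2011). Quickest search over multiple sequences. *IEEE Transactions on Information Theory* 57.

Parmigiani, G. (1996). Optimal scheduling of fallible inspections. *Operations Research* 44.

Sang, Y., B. Li, and B. Ji (2017). The power of waiting for more than one response in minimizing the age-of-information. arXiv:1704.04848.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory of Probability and Its Applications* 8.

Zhong, Y., J. Li, and S. Veeraraghavan (2026). Childcare waitlists. arXiv:2610.12732.

## Appendix A. Proofs from Section 2

### A.1 Proof of Lemma 1

The expected number of departures by time $T$ is $\delta$ times the expected occupied slot-time. It differs from $Ta_T$ by at most $K$. Similarly, the expected number of resolved offers is $\gamma$ times the expected slot-time under offer, and it differs from $T(a_T+w_T)$ by at most $K$. Hence

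$$
K=\frac{a_T}{\delta}+\frac{a_T+w_T}{\gamma}+I_T+O(1/T).
$$

Solving gives $a_T=\bar a-\beta\delta I_T-(1-\beta)w_T+O(1/T)$, which is (2). The average number of unoccupied slots is therefore

$$
K-\frac{a_T}{\delta}+O(1/T)=(1-\beta)K+\beta I_T+\frac{w_T}{\gamma+\delta}+O(1/T).
$$

Multiplying by $r$ and adding $sw_T+cC_T$ gives (1). ∎

### A.2 Proof of Lemma 2

Condition on the center's private randomization, so that its actions are functions of past observations. The intensities of arrivals, replies, offer resolutions, and departures depend only on the observed history. Statuses affect only the content of replies and the outcomes of offers. The likelihood of the history, up to any time at which the center acts, is therefore a product of one factor per family. The prior is also a product, so the posterior is a product.

For a listed family, the factor is $q$ raised to the number of confirmations given while phantom. Let $\alpha(t)$ and $\omega(t)$ be the unnormalized posterior weights of being active and phantom. They start at $p_0$ and $1-p_0$. Between replies, $\alpha'=-\theta\alpha$ and $\omega'=\theta\alpha$. A confirmation leaves $\alpha$ unchanged and multiplies $\omega$ by $q$. This gives the dynamics of $x=\omega/\alpha$. After an offer, no observation depends on the recipient's status until the offer resolves.

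Part (i) follows directly. For part (ii), an interval of length $\ell$ without replies changes $x$ into $e^{\theta\ell}x+e^{\theta\ell}-1$. This lies between $x+\theta\ell$ and $e^{\theta\ell}(x+\theta\ell)$. Iterating, with a factor $q$ at each confirmation, gives (3). ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 3

We use the following consequence of the compensation formula. Consider $\ell$ counting processes, not necessarily different, with intensities at most $u_1,\dots,u_\ell$. Measure time from a stopping time, and let $\mathcal D\subset(0,\infty)^\ell$ be a Borel set. Count the tuples of distinct times in $\mathcal D$ whose $i$th coordinate is a point of the $i$th process. Given the history at the stopping time, the expected count is at most

$$
u_1\cdots u_\ell\,\mathrm{vol}(\mathcal D).
\tag{8}
$$

To see this, split $\mathcal D$ according to the order of the coordinates. Replace the counting measure of the latest coordinate by its compensator, bound the intensity, and repeat.

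Now consider an exceptional offer at time $t\le T$. By (b) and Lemma 2(i), its recipient has confirmed at least $k+1$ times. Let $t_k<\dots<t_0$ be the last $k+1$ of these times, and let $\tau$ be the slot's latest opening. By (b) and (3),

$$
\sum_{j=1}^kq^j(t_{j-1}-t_j)<d
\tag{9}
$$

and $t-t_0<d\le\sigma$. By (c), both $\tau$ and $t_0$ lie in $[t-\sigma,t]$, so $|\tau-t_0|\le\sigma$.

Call the reply at $t_k$ the *anchor* of the offer. Different offers have different anchors. The expected number of replies in $[0,T]$ is at most $TC_T$.

Fix a reply and condition on the history at that time. Stop the family's reply process when its number of pending messages first exceeds $u/\eta$. The stopped process has intensity at most $u$. By (8), the probability that it has $k$ further points satisfying (9) is at most $u^k\pi_k(d)=\pi_k(ud)$. For $k=0$, this is trivial and does not use (a). This proves the bound $TC_T\pi_k(ud)$.

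For the other bound, we consider two cases.

**Case 1:** $\tau>t_k$. Openings have intensity at most $\kappa K$ and almost surely do not coincide with replies. Apply (8) to the $k$ further replies together with $\tau$, which must lie in an interval of length $2\sigma$ around $t_0$. The expected number of anchors in this case is at most $TC_T\pi_k(ud)\cdot2\sigma\kappa K$.

**Case 2:** $\tau\le t_k$. Then $t_k\in[\tau,\tau+\sigma]$. Call a time *covered* if it is at most $\sigma$ after some opening. A message is pending for an expected time of at most $1/\eta$, during which the expected number of openings is at most $\kappa K/\eta$. Each such opening covers at most $\sigma$ of the pending time, and all earlier openings together cover at most $\sigma$. The message is therefore answered at a covered time with probability at most $\eta\sigma(1+\kappa K/\eta)$.

Whether a reply occurs at a covered time is known when it occurs. Hence the expected number of anchors in this case is at most $TC_T\,\sigma(\eta+\kappa K)\,\pi_k(ud)$.

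Adding the two cases completes the proof. ∎

### B.2 Auxiliary Results

Define the *charge* of an offer to a family with odds $x$ as

$$
\frac{vx}{1+x}+r\beta\cdot(\text{time since its slot opened})+c\cdot(\text{messages sent to its recipient}).
$$

**Lemma 5.** *Suppose that, for all large $T$, the expected number of offers in $[0,T]$ with charge less than $g$ is at most $\varepsilon\bar aT$. Then*

$$X\ge\frac{(1-\varepsilon)\,\bar a\,g}{1+\delta g/r}.$$

*Proof.* Let $X_T:=vw_T+r\beta I_T+cC_T$. Different offers have different recipients and use disjoint unassigned slot-time. By Lemma 2, the expected total charge on $[0,T]$ is thus at most $TX_T$. Using (2),

$$
X_T\ge g\,(a_T+w_T-\varepsilon\bar a)\ge g\big((1-\varepsilon)\bar a-\delta X_T/r\big)-O(1/T).
$$

Rearrange and apply (1). ∎

**Lemma 6.** *Fix $q\in(0,1)$ and $z>0$. Let $k=\lceil m\rceil$ and $y=z\Gamma(m)$. As $m\to\infty$,*

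$$
\pi_k(y)\asymp z^m\,m^{-1/2}\,q^{m(m-1)/2},\qquad
\mathbb P\Big(\sum_{j\ge1}q^jE_j\le y\Big)\ge b\,\pi_k(y).
$$

*Proof.* We have

$$\pi_k(y)=z^k\,\frac{(m/e)^k}{k!}\,q^{mk-k(k+1)/2}.$$

Stirling's formula gives $(m/e)^k/k!\asymp m^{-1/2}$. The exponent of $q$ equals $\frac12\big(m^2-(k-m)^2-k\big)=m(m-1)/2+O(1)$. This proves the first claim.

For the second, set $y':=y-2q^{k+1}/(1-q)=y(1-O(1/m))$, so that $\pi_k(y')\ge b\pi_k(y)$. By Markov's inequality, $\sum_{j>k}q^jE_j\le y-y'$ with probability at least $1/2$.

Under the uniform distribution on the simplex defining $\pi_k(y')$, the $j$th coordinate has mean $y'q^{-j}/(k+1)$. These means sum to $O(1)$. Applying Jensen's inequality to the joint density of $E_1,\dots,E_k$ gives

$$\mathbb P\Big(\sum_{j\le k}q^jE_j\le y'\Big)\ge e^{-O(1)}\,\pi_k(y').$$

The two events are independent, so the claim follows. ∎

### B.3 Proof of Proposition 1

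Let $g$ be the minimum in the statement, and suppose that a policy has $X<\bar ag/4$. Then $C_T\le\bar ag/(4c)$ for all large $T$. Apply Lemma 3 with $u=\eta g/c$, $d=2g/(v\theta)$, and $\sigma=\infty$. The expected number of exceptional offers is at most

$$
\frac{\bar aT}{4}\cdot\frac{g^{2k+1}}{k!\,(v\theta/(2\eta))^k\,q^{k(k+1)/2}\,c^{k+1}}\le\frac{\bar aT}{4}.
$$

Note that $\theta d=2g/v\le\min\{1,x_0q^k\}$. Every other offer goes to a family that was sent more than $g/c$ messages or has odds at least $2g/v$. In either case, its charge is at least $g$. Since $g\le r/\delta$, Lemma 5 gives $X\ge3\bar ag/8$, a contradiction. ∎

### B.4 Proof of Theorem 1

Write $\Gamma=\Gamma(m)$ and $k=\lceil m\rceil$, and note that $m\to\infty$. In part (i), let $n:=\nu/\eta$. In part (ii), let $n:=\lceil\sqrt{v\theta\Gamma/(\eta c)}\,\rceil$. In both parts, set

$$
g_0:=\frac{v\theta\Gamma}{\eta n},\qquad D:=\min\{n,\ K\Gamma\}.
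$$

The definitions of $m_K$, $m_\nu$, and $m_c$ give

$$
K\Gamma\asymp m\,q^{\,m-m_K(m_K+1)/2},\qquad
n\asymp\begin{cases}q^{-m_\nu(m_\nu-1)/2}&\text{in part (i)},\\ \sqrt m\,q^{(m-m_c^2)/2}&\text{in part (ii)}.\end{cases}
$$

Both $K\Gamma$ and $n$ are thus at least $bq^{-m(m-1)/2}$. The one that corresponds to the minimum defining $m$ is $O(mq^{-m(m-1)/2})$. By Lemma 6, for every fixed $z>0$,

$$
b\,m^{-1/2}z^m\le D\,\pi_k(z\Gamma)\le b^{-1}m^{1/2}z^m.
\tag{10}
$$

We also have $n/m\to\infty$, so $g_0\to0$ and $\Gamma/n=o(q^k)$. In part (ii), $cn\sim g_0\sim\sqrt{cv\theta\Gamma/\eta}$. The claimed bounds are therefore $(1-o(1))\bar ag_0$ in part (i) and $(2-o(1))\bar ag_0$ in part (ii).

Fix $z\in(0,1)$. All estimates below are uniform over the policies considered.

*(i)* A family is sent at most $n$ more messages than it answers. In expectation, it answers at most $\eta n/\theta$ times while active and at most $1/\phi$ times while phantom. Hence

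$$
C_T\le\lambda\,(n+\eta n/\theta+1/\phi)=O(nK).
\tag{11}
$$

Apply Lemma 3 with $u=\eta n$, $d=z\Gamma/u$, and $\sigma=\max\{d,g_0/(r\beta)\}=O(\Gamma/n)$. By (10), the expected number of exceptional offers per unit time is

$$
O\big(nK\,\pi_k(z\Gamma)\min\{1,K\Gamma/n\}\big)=O\big(KD\,\pi_k(z\Gamma)\big)=o(K).
\tag{12}
$$

Eventually $\theta d\le x_0q^k$. Every other offer therefore has odds at least $\theta d=zg_0/v$, or is made more than $\sigma$ after its slot opened. Its charge is at least $(z-o(1))g_0$. Apply Lemma 5 and let $z\uparrow1$.

*(ii)* It suffices to consider policies with $X<3\bar ag_0$. For these, $C_T\le3\bar ag_0/c=O(nK)$ for all large $T$. Fix an integer $J\ge1$. For $j=1,\dots,2J$, apply Lemma 3 with

$$
u_j=\frac{j\eta n}{J},\qquad d_j=\frac{z\Gamma}{u_j},\qquad \sigma=\max\Big\{d_1,\frac{2g_0}{r\beta}\Big\}=O(\Gamma/n).
$$

As in (12), the offers that are exceptional for some $j$ occur at expected rate $o(K)$.

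Consider any other offer. If its slot waited longer than $\sigma$, or its recipient ever had more than $2n$ pending messages, its charge is at least $(2-o(1))g_0$. Otherwise, let $j\ge1$ be the least index such that the recipient never had more than $jn/J$ pending messages. The recipient was sent at least $(j-1)n/J$ messages. Since the offer is not exceptional for $j$, and eventually $\theta d_j\le x_0q^k$, its odds are at least $\theta d_j$. Its charge is therefore at least

$$
(1-o(1))\,g_0\Big(\frac{j-1}{J}+\frac{zJ}{j}\Big)\ge(1-o(1))\,g_0\Big(2\sqrt z-\frac1J\Big).
$$

Apply Lemma 5, and then let $z\uparrow1$ and $J\to\infty$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 4

*Wasted offers.* Every offer has odds at most $\bar x$, so $w_T\le\bar xa_T$. By (2), $a_T\le\bar a+O(1/T)$. This proves the first bound in (6). It also shows that the long-run offer rate is at most $(1+\bar x)\bar a$.

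*Messages.* Screening uses $n_0$ messages per family. After screening, a tried member of batch $j$ is sent at most $n$ messages, plus one for each reply between its first trial and time $(j+1)h+\Delta$. Given the history at its first trial, the expected total is at most $n(1+2\eta h)$.

A member is tried for the first time only when all previously tried members of its batch that are still listed are in trials. Hence the number of tried members of batch $j$ is at most $N$, plus the number of offers in period $j$, plus the number of members that withdraw in period $j$.

A member that withdraws in period $j$ either arrived phantom and remained listed throughout the screening period, or became phantom within $3h$ of arriving. These events have probabilities at most $\varepsilon_0$ and $3\theta h$. A batch has expected size $\lambda h$, and $N/h\le2hK$. Summing over periods gives (7).

*Unassigned slots.* Let $B(t)$ be the number of unassigned slots. We compare it with a single-server queue in three steps.

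**Step 1: The comparison queue.** Generate departures and offer resolutions by thinning independent slot clocks of rate $\kappa$. The superposition $A$ of these clocks is a Poisson process with rate $\kappa K$, and it contains every opening after time zero.

Give each trial a *mark* that records whether it signals and, if so, after what delay. Condition on all of $A$, all trial start times, the observed history at the start of the trial, and the complete records of all earlier trials. Earlier trials that are still running involve other families. By the product form in Lemma 2, this conditioning leaves the chosen family's odds unchanged.

The family's potential reply times during the trial form a fresh Poisson process with rate $\eta n$. Given reply times that meet the timing conditions for success, a signal has probability $p'\cdot p_1/p'=p_1$. The mark therefore has a fixed conditional law, under which a signal has probability $p_1\psi$.

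Give skipped trials independent fictitious marks with this law. Extend $A$ and the trial starts to the whole real line, treating the added trials as skipped. The marks are then i.i.d. and independent of $A$ and of the start times. By the displacement theorem for Poisson processes, the real and fictitious signals together form a Poisson process $S$ with rate $R$, independent of $A$.

Let $B^\circ$ be the stationary M/M/1 queue with arrivals $A$ and potential services $S$. Its load is at most $1/4$, so

$$\mathbb EB^\circ(t)\le2\kappa K/R,\qquad \mathbb P(B^\circ(t)>\ell)\le4^{-\ell}.$$

Once $B\le B^\circ$ holds, it continues to hold for as long as every point of $S$ is a real signal.

**Step 2: Regular periods.** Set $Z:=(\delta+\zeta/2)Kh$. Call period $j\ge2$ *regular* if:

(a) at least $Z+N$ members of batch $j$ would, absent an offer, remain active until $(j+1)h$;

(b) the period contains at most $(\delta+\zeta/6)Kh$ openings;

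(c) no interval of length $\Delta$ in $[jh-\Delta,(j+1)h]$ contains more than $N$ trial starts;

(d) $S$ has more than $Z$ points in $[jh+\Delta,(j+1)h)$;

(e) $B^\circ(jh)\le\zeta Kh/6$.

The count in (a) is Poisson with mean at least $\lambda hp_1=(\delta+\zeta+2h)Kh\ge Z+N+\zeta Kh/2$.

For (b), given the observed history, an occupied slot opens at rate $\delta$, and a slot under offer opens at rate at most $\gamma\bar x\le\delta$. The count is thus stochastically dominated by a Poisson variable with mean $\delta Kh$.

For (c), every interval in question lies in one of $O(1/\Delta)$ fixed intervals of length $3\Delta/2$. Each of these contains a Poisson number of starts with mean $3N/4$.

The count in (d) is Poisson with mean at least $Rh/2\ge2Z$.

Chernoff's bound and the tail bound for $B^\circ$ now show that a period is irregular with probability $O(\Delta^{-1}e^{-bK})$.

**Step 3: Coupling.** Call a period *light* if it contains fewer than $Z$ offers. Suppose period $j$ is regular and light. Active families leave the list only through offers, so by (a), more than $N$ members of batch $j$ remain listed throughout the period. By (c), fewer than $N$ trials are running at each start. Hence no trial is skipped, and all points of $S$ in $[jh+\Delta,(j+1)h)$ are real signals. By (d), one of them finds no unassigned slot. From that time to the end of the period, $B\le B^\circ$.

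Suppose period $j+1$ is also regular. By (b) and (e), it contains at most $(\delta+\zeta/3)Kh<Z$ offers. It is therefore light, and none of its trials is skipped. All points of $S$ in it come from trials started in periods $j$ and $j+1$, so $B\le B^\circ$ throughout it. By induction, this persists for as long as the periods are regular.

Fix an integer $H>3/(\zeta h)$. In $H$ consecutive regular periods, the number of offers is at most $K+H(\delta+\zeta/6)Kh<HZ$. At least one of these periods is thus light. Consequently, $B(t)\le B^\circ(t)$ whenever the period containing $t$ and the $H$ periods before it are regular. In all other cases, $B(t)\le K$. Taking expectations proves the second bound in (6).

The proof of (6) uses messages only through Lemma 2 and the reply rate during trials. It therefore also applies under blanket verification. ∎

### C.2 Proof of Theorem 2

Theorem 1 gives the lower bounds. For the upper bounds, take $m$, $k$, $\Gamma$, $n$, $g_0$, and $D$ as in Section B.4. Fix $z>1$, a value of $h$ allowed by Lemma 4, and an integer $n_0$. Use the trial policy with

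$$y=z\Gamma,\qquad M=\lceil2(\log n)/L\rceil.$$

In both parts, the growth condition on $K$ implies that $m^2\asymp\log n$ and that $K$ is at least a fixed positive power of $n$. Hence $M=O(m^2)$, $\Gamma=n^{-o(1)}$, and $\Delta\to0$. Also, $q^M\le n^{-2}=o(\Gamma/n)$, so

$$v\bar x=(z+o(1))\,g_0\to0.$$

The two events defining $\psi$ are decreasing in $E_1,\dots,E_M$. Decreasing events of independent variables are positively correlated (Harris 1960). The second event has probability at least $1/2$ by Markov's inequality. Lemma 6 therefore gives $\psi\ge b\pi_k(z\Gamma)$. By (10),

$$
\frac RK\ge\frac{b\,n\,\pi_k(z\Gamma)}{m^2}\ge\frac nD\cdot b\,m^{-5/2}z^m.
$$

Since $D\le n$, we have $R/K\to\infty$, so Lemma 4 eventually applies. Since $D\le K\Gamma$, we have $K/R=o(K\Gamma/n)=o(Kg_0)$. The remaining term in (6) is $O(Kne^{-bK})=o(Kg_0)$. Thus

$$
\limsup_T\,(vw_T+r\beta I_T)\le(z+o(1))\,\bar a\,g_0.
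\tag{13}
$$

*(i)* The bound (13) holds under blanket verification at frequency $\nu=n\eta$. Let $z\downarrow1$.

*(ii)* Recall that $cn\sim g_0$ and $n\to\infty$. By (7),

$$
\limsup_T\,cC_T\le(1+o(1))\,g_0\,(1+2\eta h)\big[\bar a+2hK+\lambda(\varepsilon_0+3\theta h)\big].
$$

Add (13), divide by $\bar ag_0$, and pass to the limit in $c$ and $K$. Then let $z\downarrow1$, then $n_0\to\infty$, and finally $h\downarrow0$. This gives $X^*(K,c)\le(2+o(1))\bar ag_0$. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Proposition 2

*Upper bounds.* Use the trial policy with $M=1$, $n_0=0$, and a fixed $h$ allowed by Lemma 4. Since $q=0$, the choice of $y$ does not affect the policy, and we take $y=1$. Every offer immediately follows a confirmation and is accepted, so $w_T=0$. Also, $\psi=1-e^{-2}$ and $R\asymp nK$.

Lemma 4 applies for large $K$ whenever $n$ is at least some constant $n_1$. If $n$ is at most a fixed power of $K$, it gives $\limsup I_T=O(1/n)$ and $\limsup C_T=O(nK)$. Taking $n=\nu/\eta$ gives $X^*_\nu(K)=O(1/\nu)$. Taking $n=\max\{n_1,\lceil(Kc)^{-1/2}\rceil\}$ gives $X^*(K,c)=O(Kc+\sqrt{Kc})$.

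*Lower bounds.* Suppose that $C_T\le\bar C$ for all large $T$, where $\bar C\ge\bar a$. Apply Lemma 3 with $k=0$ and

$$d=\sigma=\frac{\bar a}{2\bar C(\eta+3\kappa K)}\asymp\frac1{\bar C}.$$

The expected number of exceptional offers is at most $\bar aT/2$. Every other offer has odds at least $\min\{\theta\sigma,x_0\}$ or is made more than $\sigma$ after its slot opened. Since $\sigma$ is bounded, its charge is at least $b\sigma$. Lemma 5 gives

$$
X\ge bK/\bar C.
\tag{14}
$$

For frequency at most $\nu$, (11) allows $\bar C\asymp\nu K$, so $X^*_\nu(K)\ge b/\nu$.

For a general policy with finite cost, let $C:=\limsup C_T$, and take $\bar C=\max\{2C,\bar a\}$. If $2C\le\bar a$, then (14) gives $X\ge bK$, which suffices for $c\le1$. Otherwise,

$$X\ge\max\{cC,\ bK/C\}\ge\max\{c\bar a/2,\ \sqrt{bKc}\}.$$

This completes the proof. ∎

### D.2 Proof of Proposition 3

*(i)* By (11) with $n=1$, we have $C_T\le\bar C:=\lambda(1+\eta/\theta+1/\phi)$. Apply Lemma 3 with $k=1$, $u=\eta$, $d=q\bar a/(2\eta\bar C)$, and $\sigma=\infty$. The expected number of exceptional offers is at most $\bar aT/2$. Every other offer has odds at least $\min\{\theta d,x_0q\}$, which is positive and independent of $K$. Lemma 5 gives the claim.

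*(ii)* Send one message to each family when it arrives. When a family confirms, offer it an unassigned slot, if there is one. Every offer is accepted, so all openings after time zero are departures. They are contained in a Poisson process with rate $\delta K$.

Confirmations form an independent Poisson process whose rate at time $t$ is $\rho K(1-e^{-(\eta+\theta)t})$. Fix $\rho'\in(\delta,\rho)$. After a finite time, the number of unassigned slots is dominated by an M/M/1 queue that starts at $K$, with arrival rate $\delta K$ and service rate $\rho'K$. Hence $\limsup I_T\le\delta/(\rho'-\delta)$. Let $\rho'\uparrow\rho$ and apply (1). ∎
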